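\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rates for extreme multivariate expectiles]{Rates of convergence of multivariate expectiles to the marginal endpoints}
\author{Claude}
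\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix expectiles converge to the vector of marginal endpoints when their level tends to one. We quantify this convergence for every integrable random vector. At each level above an explicit threshold, we bound the probability that a risk reaches its component of the expectile, uniformly in the copula. The upper bound holds for positive semi-definite matrices with non-negative entries and positive diagonal, and the lower bound holds when all the entries are positive. For the $L^1$-expectile and arbitrary continuous margins, independence and comonotonicity attain the two bounds up to the values of the constants. If these margins lie in max-domains of attraction with indices below one, every intermediate polynomial rate is produced by some copula. An example in dimension three shows that the convergence need not be monotone, even up to a constant factor. Finally, for continuous margins in the Gumbel and Weibull domains, we find the exact asymptotics of the components with the heaviest tails, provided that the ratios of tail scales converge and the tail dependence functions exist.
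\end{abstract}
\maketitle

\section*{Introduction}

Solvency requirements are set at levels close to one, so the practical value of a risk measure depends largely on what it does there. For a vector-valued measure, each component also reacts to the other risks of the portfolio, through a dependence structure which is usually poorly known. It is then important to know how much the margins alone determine.

Expectiles go back to Newey and Powell (1987) \cite{NP}. In dimension one, their extreme behavior is described by Bellini et al.\ (2014) \cite{BKMR}, Mao et al.\ (2015) \cite{MNH}, Bellini and Di Bernardino (2017) \cite{BDB} and Daouia et al.\ (2022) \cite{DPS}. Maume-Deschamps et al.\ (2017) \cite{MRS17} defined the matrix expectile $\e_\alpha(\X)$ of a random vector $\X$. Their Proposition 5.1 states that, for a square integrable vector and a construction matrix with non-negative entries, $\e_\alpha(\X)$ tends to the vector of right endpoints as $\alpha\to1$. It gives no rate, and the authors leave the effect of dependence as a question.

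The closest later work is Maume-Deschamps et al.\ (2018) \cite{MRS18}. For equivalent regularly varying tails and a matrix with positive entries, it shows that $\Pb(X_k>\e^k_\alpha(\X))$ has order $1-\alpha$. Under multivariate regular variation it derives a system of equations for the limit points, which it solves in the comonotonic and asymptotically independent cases. It also treats a heavy-tailed model with one dominant tail. Beck et al.\ (2021) \cite{BDM} and Di Bernardino et al.\ (2023) \cite{DLP} build estimators on that system. These works all assume regular variation. We know of no earlier rate for general margins, and of no asymptotic equivalent for margins in the Gumbel or Weibull domains. For a different object, the geometric quantile, bounds under minimal assumptions were obtained by Singha et al.\ (2026) \cite{SKV}.

Our main result, Theorem \ref{main}, needs only a first moment and holds at finite levels. Put
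\[
\eps_\alpha=\max_i\E[(X_i-e_\alpha(X_i))_+],
\]
where $e_\alpha$ is the univariate expectile. Let $w_k$ be the generalized inverse of the function $p\mapsto\E[(X_k-\mathrm{VaR}_{1-p}(X_k))_+]$. For a matrix with unit diagonal and positive entries, and for $\alpha\ge d/(d+1)$, we prove that
\[
\min\Big\{p_*,\;c\min_i w_i(c\,\eps_\alpha)\Big\}\;\le\;\Pb\big(X_k\ge\e_\alpha^k(\X)\big)\;\le\; w_k(C\eps_\alpha).
\]
The constants $c$ and $C$ are explicit functions of the matrix, and $p_*>0$ depends only on the matrix and the margins. The upper bound remains true when some off-diagonal entries vanish, while the lower bound may then fail. For the $L^1$-expectile, both bounds are attained, up to the values of the constants, for every choice of continuous margins.

Section 1 sets up the optimality conditions and the marginal quantities. Section 2 proves the bounds and their sharpness. Section 3 studies the effect of dependence for continuous margins in possibly different max-domains of attraction, with indices below one. There we determine all the possible polynomial rates of each component of the $L^1$-expectile, and show that a component can fall from the largest order to the smallest while the level increases. Section 4 gives exact limits for the dominant components in the Gumbel and Weibull domains, when the ratios of tail scales converge and the tail dependence functions exist.

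\section{Matrix expectiles and excess wealth}

Throughout, $\X=(X_1,\dots,X_d)^T$ is integrable and not almost surely constant. We write $m_k=\E[X_k]$ and denote by $x_F^k\le+\infty$ the right endpoint of $X_k$. The matrix $\Sigma=(\pi_{ij})$ is symmetric and positive semi-definite, with $\pi_{ij}\ge0$ and $\pi_{ii}=1$, so that $\pi_{ij}\le1$. A general positive diagonal is reduced to this case by replacing $X_k$ with $\sqrt{\pi_{kk}}X_k$. For $\alpha\in(0,1)$ we set
\[
\tau=\frac{1-\alpha}{\alpha},\qquad \sigma=\max_k\sum_{i=1}^d\pi_{ki}\in[1,d].
\]
The notation $f\lesssim g$ means $f=O(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\subsection{The optimality conditions}

Let $s_\alpha(v)=\alpha v_+^T\Sigma v_++(1-\alpha)v_-^T\Sigma v_-$ for $v\in\R^d$, with positive and negative parts taken coordinatewise. A \emph{$\Sigma$-expectile} $\e_\alpha(\X)$ is a minimizer of
\[
\Phi(\x)=\E[s_\alpha(\X-\x)-s_\alpha(\X)].
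\]
This is the definition of \cite{MRS17}, with the usual subtraction that removes the need for a second moment. The \emph{$L^1$-expectile} is the case where all the $\pi_{ij}$ equal $1$.

The function $s_\alpha$ is convex, because $u\mapsto u^T\Sigma u$ is convex and coordinatewise non-decreasing on $[0,\infty)^d$. For suitable $C_0,c_0>0$, it satisfies $s_\alpha(v)\ge c_0|v|^2$ and
\begin{equation}\label{lip}
|s_\alpha(v)-s_\alpha(v')|\le C_0(|v|+|v'|)\,|v-v'|.
\end{equation}
Thus $\Phi$ is finite and convex. By convexity, its integrand is at least $-2C_0|\X||\x|$. On an event $\{|\X|\le R\}$ of positive probability, the integrand is at least $c_0(|\x|-R)_+^2-C_0R^2$. Hence $\Phi$ is coercive and a minimizer exists.

The minimizer need not be unique. If $X_1=X_2$ is a Bernoulli variable, the $L^1$ score on $[0,1]^2$ depends only on $x_1+x_2$. All our statements hold for any choice of minimizer.

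Fix $\x=\e_\alpha(\X)$ and write
\begin{gather*}
\Z=(\X-\x)_+,\qquad \Y=(\x-\X)_+,\qquad A_k=\{X_k\ge x_k\},\qquad p_k=\Pb(A_k),\\
t_k=\E[Z_k],\qquad \ell_k=\E[Y_k],\qquad \ell=\max_k\ell_k .
\end{gather*}
By \eqref{lip}, the one-sided partial derivatives of $\Phi$ can be computed under the expectation. Their signs at $\x$ give, for every $k$,
\begin{align}
\E[(\Sigma\Z)_k\one_{\{X_k>x_k\}}]&\le\tau\,\E[(\Sigma\Y)_k\one_{\{X_k\le x_k\}}],\label{O1}\\
\E[(\Sigma\Z)_k\one_{\{X_k\ge x_k\}}]&\ge\tau\,\E[(\Sigma\Y)_k\one_{\{X_k<x_k\}}].\label{O2}
\end{align}
For continuous margins, this is the optimality system of \cite{MRS17}. Keeping only the diagonal term on the smaller side, we get
\begin{equation}\label{diag}
t_k\le\sigma\tau\ell,\qquad \tau\ell_k\le\sum_i\pi_{ki}\E[Z_i\one_{A_k}]\le\sigma\max_it_i .
\end{equation}
If $p_k$ were zero, then $\ell_k$ would be positive, which the second relation excludes. So $p_k>0$, and in particular $x_k\le x_F^k$.

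\begin{lemma}[Nested exceedances]\label{nested}
For the $L^1$-expectile, if $A_i\subset\{X_k>x_k\}$ almost surely, then these two events have the same probability.
\end{lemma}

\begin{proof}
Let $G=\sum_j(Z_j+\tau Y_j)$. By \eqref{O1} and \eqref{O2},
\[
\E[G\one_{\{X_k>x_k\}}]\le\tau\sum_j\ell_j\le\E[G\one_{A_i}].
\]
Since $G\ge Z_k>0$ on $\{X_k>x_k\}$, the difference of the two events is negligible.
\end{proof}

\subsection{Marginal quantities}

Let
\[
T_k(t)=\E[(X_k-t)_+],\qquad L_k(t)=\E[(t-X_k)_+]=t-m_k+T_k(t).
\]
The univariate expectile $e_k=e_\alpha(X_k)$ solves $T_k(e_k)=\tau L_k(e_k)$. We put
\[
\eps=\eps_\alpha=\max_kT_k(e_k)>0 .
\]
Since $T_k$ is non-increasing and $L_k$ is non-decreasing, we have for every real $t$
\begin{equation}\label{uni}
\min\{T_k(t),\tau L_k(t)\}\le T_k(e_k)\le\max\{T_k(t),\tau L_k(t)\}.
\end{equation}
Letting $\alpha\to1$ and then $t\to\infty$ shows that $\eps_\alpha\to0$.

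For $p\in(0,1)$, let $U_k(p)=\inf\{t:\Pb(X_k>t)\le p\}$ and
\[
W_k(p)=T_k(U_k(p))=\int_0^p\big(U_k(v)-U_k(p)\big)\,dv .
\]
This is the excess wealth transform at level $1-p$; see Shaked and Shanthikumar (2007) \cite[Section 3.C]{SS}. It is non-decreasing in $p$ and vanishes at $0^+$. For $t>0$ we define
\[
w_k(t)=\sup\{p\in(0,1):W_k(p)\le t\},\qquad w=\min_kw_k,\qquad W=\max_kW_k .
\]

\begin{lemma}[Excess wealth inequalities]\label{ew}\leavevmode
\begin{enumerate}
\item Let $t>0$. If $t_k\le t$, then $p_k\le w_k(t)$. If $t_k>t$, then $p_k\ge w_k(t)$.
\item For every event $B$, every $i$ and every $q\in(0,1)$,
\[
\E[Z_i\one_B]\le\frac{\Pb(B)}{q}\,t_i+W_i(q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<p<p_k\le p'<1$, the definition of $U_k$ gives
\begin{equation}\label{sand}
U_k(p')\le x_k\le U_k(p),\qquad W_k(p)\le t_k\le W_k(p').
\end{equation}
The inequalities involving $p$ also hold when $p_k=1$. This proves (1).

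For (2), use $Z_i\le(U_i(q)-x_i)_++(X_i-U_i(q))_+$. Since $\Pb(X_i\ge U_i(q))\ge q$, we have $q\,(U_i(q)-x_i)_+\le t_i$.
\end{proof}

\section{Bounds for arbitrary distributions}

In this section we compare the multivariate expectile with quantities that depend only on the margins. We then show that the comparison cannot be improved for the $L^1$-expectile, except for its constants.

\begin{theorem}[Dependence-free bounds]\label{main}
Let $\alpha\ge\sigma/(\sigma+1)$. Every $\Sigma$-expectile of level $\alpha$ has the following properties.
\begin{enumerate}
\item We have $\eps/\sigma\le\max_kt_k\le3\sigma^2\eps$ and $\eps/\sigma\le\tau\ell\le3\sigma\eps$.
\item For every $k$,
\[
\Pb\big(X_k\ge\e^k_\alpha(\X)\big)\le w_k(3\sigma^2\eps).
\]
\item Let $\delta\in(0,1]$ and $c=\delta/(4\sigma^2)$. There is $p_*>0$, depending only on $\delta$, $\sigma$ and the margins, such that
\[
\Pb\big(X_k\ge\e^k_\alpha(\X)\big)\ge\min\{p_*,\,c\,w(c\eps)\}
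\]
whenever $\sum_i\pi_{ki}\ell_i\ge\delta\ell$. This condition holds in particular if $\min_i\pi_{ki}\ge\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumption on the level means that $\sigma\tau\le1$. Put $M=\eps/\tau=\max_iL_i(e_i)$.

\emph{Lower bounds in (1).} Choose $j$ with $T_j(e_j)=\eps$. If $x_j\le e_j$, then $t_j\ge\eps$. Otherwise $\tau\ell_j\ge\eps$. In either case, \eqref{diag} gives both lower bounds.

\emph{Upper bounds in (1).} Choose $k$ with $\ell_k=\ell$, and suppose that $\ell>M$. The function $L_k$ is non-decreasing and $1$-Lipschitz, so $x_k-e_k\ge\ell-M$. Markov's inequality gives
\[
p_k\le\frac{\tau M}{\ell-M}.
\]
For every $i$, by \eqref{diag},
\[
e_i-x_i=L_i(e_i)-T_i(e_i)-\ell_i+t_i\le M+\sigma\tau\ell\le M+\ell .
\]
Hence $Z_i\le(X_i-e_i)_++M+\ell$. Using \eqref{diag} again,
\[
\tau\ell\le\sigma\big(\tau M+p_k(M+\ell)\big)\le\frac{2\sigma\tau M\ell}{\ell-M}.
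\]
So $\ell\le(2\sigma+1)M\le3\sigma M$, and this bound is trivial if $\ell\le M$. It follows that $t_i\le\sigma\tau\ell\le3\sigma^2\eps$ for every $i$.

Statement (2) now follows from Lemma \ref{ew}(1).

\emph{Proof of (3).} Since $\alpha\ge1/2$, we have $e_i\ge m_i$. Therefore
\[
\ell\ge M/\sigma\ge\ell_*:=\max_iL_i(m_i)/\sigma>0 .
\]
Jensen's inequality gives $(x_i-m_i)_+\le\ell$, so that
\begin{equation}\label{neg}
\E[Y_i\one_{A_k}]\le p_k\ell+\E[|X_i-m_i|\one_{A_k}].
\end{equation}
Choose $p_*\in(0,\delta/(4\sigma)]$ such that $\E[|X_i-m_i|\one_B]\le\delta\ell_*/(4\sigma)$ for all $i$ and all events $B$ of probability at most $p_*$. By integrability, this can be done in terms of $\delta$, $\sigma$ and the margins only.

Suppose that $p_k\le p_*$. Then \eqref{neg} gives $\E[(\Sigma\Y)_k\one_{A_k}]\le\delta\ell/2$, so the right side of \eqref{O2} is at least $\delta\tau\ell/2$. Let $0<q<w(c\eps)$. For every $i$ we have $W_i(q)\le c\eps\le c\sigma\tau\ell$ and $t_i\le\sigma\tau\ell$. We bound the left side of \eqref{O2} by Lemma \ref{ew}(2), and obtain
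\[
\frac{\delta\tau\ell}{2}\le\sigma^2\tau\ell\Big(\frac{p_k}{q}+c\Big).
\]
This reads $p_k\ge cq$. It remains to let $q$ increase to $w(c\eps)$.
\end{proof}

\begin{corollary}[Uniform convergence to the endpoints]\label{endpoints}
As $\alpha\to1$, we have $\e_\alpha^k(\X)\to x_F^k$ for every $k$, uniformly over all vectors with the given integrable margins. If $\E|\X|^r<\infty$ for some $r>1$, then, with the same uniformity,
\[
\E[(X_k-\e^k_\alpha(\X))_+]=O\big((1-\alpha)^{1-1/r}\big).
\]
\end{corollary}

\begin{proof}
We know that $x_k\le x_F^k$ and $T_k(x_k)\le3\sigma^2\eps\to0$, while $T_k(t)>0$ for $t<x_F^k$. For the rate, take $t=\tau^{-1/r}$ in \eqref{uni} and use $T_k(t)\le t^{1-r}\E|X_k|^r$.
\end{proof}

The corresponding results for $\alpha\to0$ follow by replacing $(\X,\alpha)$ with $(-\X,1-\alpha)$. Thus the convergence in \cite[Proposition 5.1]{MRS17} is uniform in the copula and does not require a second moment.

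\begin{proposition}[Sharpness for all margins]\label{sharp}
Let $\alpha\ge\sigma/(\sigma+1)$.
\begin{enumerate}
\item Suppose that the components are independent and that $\delta=\min_i\pi_{ki}>0$. Then $p_k\ge\min\{c,w_k(c\eps)\}$, where $c=\delta/(4\sigma^2)$.
\item Suppose that $\X$ is comonotonic with continuous margins. Then its $L^1$-expectile satisfies $p_k\le w(3d^2\eps)$ for every $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $p_k\le c$. By independence and \eqref{diag}, the left side of \eqref{O2} is at most $t_k+p_k\sigma^2\tau\ell\le t_k+\delta\tau\ell/4$. The right side is at least $(1-p_k)\delta\tau\ell\ge3\delta\tau\ell/4$. Hence
\[
t_k\ge\delta\tau\ell/2\ge\delta\eps/(2\sigma)>c\eps,
\]
and Lemma \ref{ew}(1) applies.

(2) The events $A_i$ are almost surely nested. By Lemma \ref{nested} and the continuity of the margins, they all have the same probability. So $p_k=p_i\le w_i(3d^2\eps)$ for every $i$.
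\end{proof}

We record one more consequence. If the margins are continuous, then $p_k\to0$ by Corollary \ref{endpoints}, and the right side of \eqref{neg} is $o(\ell)$. Moreover \eqref{O1} and \eqref{O2} are then equalities. Since $\tau\ell\asymp\eps$, we obtain, as $\alpha\to1$,
\begin{equation}\label{asy}
\sum_i\pi_{ki}\E[Z_i\one_{A_k}]=\tau\sum_i\pi_{ki}\ell_i+o(\eps).
\end{equation}

\section{The impact of dependence}

We now describe what happens between the two bounds. In the rest of the paper we make the following assumption.
\begin{itemize}
\item[(H)] Each $X_k$ has a continuous distribution, which belongs to the max-domain of attraction of an extreme value law of index $\gamma_k<1$.
\end{itemize}
The indices may differ and may have any sign. We put $\gamma=\max_k\gamma_k$ and $\gamma_+=\max(\gamma,0)$.

We use the following facts from de Haan and Ferreira (2006) \cite[Theorem 1.1.6, Lemma 1.2.9 and Appendix B]{dHF}. Let $h_\gamma(s)=(s^{-\gamma}-1)/\gamma$, with $h_0(s)=-\log s$. There is a positive function $a_k$, regularly varying at $0$ with index $-\gamma_k$, such that, as $p\to0$,
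\begin{equation}\label{mda}
\frac{U_k(ps)-U_k(p)}{a_k(p)}\to h_{\gamma_k}(s)\quad\text{locally uniformly in }s>0 .
\end{equation}
The function $U_k-m_k$ is regularly varying at $0$ with index $-\max(\gamma_k,0)$. The uniform inequalities of \cite[Theorem B.2.18]{dHF} allow \eqref{mda} to be integrated over $(0,1)$, which gives
\begin{equation}\label{Wa}
W_k(p)\sim\frac{p\,a_k(p)}{1-\gamma_k}.
\end{equation}
So $W_k$ and $W$ are regularly varying at $0$ with indices $1-\gamma_k$ and $1-\gamma$, and $w_k$ and $w$ are their asymptotic inverses.

\subsection{The possible rates}

Define
\[
u_k^-=\frac{1-\gamma_+}{1-\gamma_k},\qquad u^+=\frac{1-\gamma_+}{1-\gamma}.
\]

\begin{proposition}[Range of the rates]\label{range}
Assume (H), and let $\Sigma$ have positive entries. Then
\[
w(\eps)\lesssim p_k\lesssim w_k(\eps)\qquad(\alpha\to1),
\]
uniformly in the copula, and every limit point of $\log p_k/\log(1-\alpha)$ lies in $[u_k^-,u^+]$. Independence gives $p_k\asymp w_k(\eps)$, and hence the limit $u_k^-$.

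For the $L^1$-expectile, comonotonicity gives $p_k\asymp w(\eps)$, and hence the limit $u^+$. For this expectile, the order of $p_k$ is the same for all copulas if and only if $W_k\asymp W$ at $0$.
\end{proposition}

\begin{proof}
The estimates of $p_k$ follow from Theorem \ref{main} and Proposition \ref{sharp}, because regular variation lets us take the constants out of $w$ and $w_k$.

Apply \eqref{uni} with $t=U_k(\tau)$. When $\gamma_k<0$, use also $T_k(e_k)\ge\tau L_k(m_k)$. This gives $T_k(e_k)=\tau^{1-\max(\gamma_k,0)+o(1)}$, so that
\[
\eps=\tau^{1-\gamma_++o(1)},\qquad w_k(\eps)=\tau^{u_k^-+o(1)},\qquad w(\eps)=\tau^{u^++o(1)} .
\]
Finally, $\eps_\alpha$ is continuous in $\alpha$ and tends to $0$. Thus $w_k(\eps)\asymp w(\eps)$ is equivalent to $w_k\asymp w$ at $0$, and so to $W_k\asymp W$.
\end{proof}

For equivalent regularly varying tails, both bounds have order $1-\alpha$, and we recover the estimate of \cite{MRS18}.

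To reach the intermediate rates, we prescribe part of a copula and fill in the rest by independence, a familiar device in copula constructions. Let $\mu$ be a measure on $(0,1)^d$ of mass $\omega\le1/2$, whose margins satisfy $\mu_k\le\mathrm{Leb}$. Then
\begin{equation}\label{completion}
\mu+(1-\omega)^{1-d}\bigotimes_{k=1}^d(\mathrm{Leb}-\mu_k)
\end{equation}
is a probability measure with uniform margins. Let $(V_1,\dots,V_d)$ have this law and set $X_k=U_k(V_k)$. The vector $\X$ has the required margins, and $A_k=\{V_k<p_k\}$ almost surely.

We call the second term of \eqref{completion} the \emph{remainder}. Its bivariate densities are at most $2$. For $i\ne k$, it therefore contributes at most $2p_kt_i=o(\eps)$ to $\E[Z_i\one_{A_k}]$. Below, $\mu$ is a sum of images of Lebesgue measure under curves. We regard \eqref{completion} as a mixture, so that coming from a given piece of a given curve is an event.

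\begin{theorem}[All intermediate rates occur]\label{all}
Assume (H) and let $D=\{k:\gamma_k=\gamma\}$. For each $k\notin D$, choose $u_k\in(u_k^-,u^+)$. There is a copula for which the $L^1$-expectile satisfies
\[
\lim_{\alpha\to1}\frac{\log\Pb(X_k>\e_\alpha^k(\X))}{\log(1-\alpha)}=
\begin{cases}u^+&\text{if }k\in D,\\ u_k&\text{if }k\notin D.\end{cases}
\]
If $\gamma_k\ge0$ for at least one $k\notin D$, the same copula gives these limits for every $\Sigma$ with positive entries.
\end{theorem}

\begin{proof}
Proposition \ref{range} covers the indices in $D$. For $k\notin D$, put $b_k=u_k/u^+\in(0,1)$.

\emph{The copula.} For $j=1,\dots,d$, the $j$th curve is parametrized by $v\in(0,v_0)$, where $v_0\le1/(2d)$, and is given by
\[
V_j=\begin{cases}v&\text{if }j\in D,\\2v&\text{if }j\notin D,\end{cases}
\qquad\text{and, for }k\ne j,\qquad
V_k=\begin{cases}1-d\,v&\text{if }k\in D,\\ v^{b_k}&\text{if }k\notin D.\end{cases}
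\]
Let $\mu$ be the sum of the $d$ images of Lebesgue measure on $(0,v_0)$. Its mass is at most $1/2$. For $k\in D$, the density of $\mu_k$ is $1$ on $(0,v_0)$, and $(d-1)/d$ on a subinterval of $(1/2,1)$. For $k\notin D$, the density at $s$ is at most
\[
\tfrac12+(d-1)b_k^{-1}s^{1/b_k-1}\one_{\{s<v_0^{b_k}\}},
\]
which is at most $1$ when $v_0$ is small. We can therefore use \eqref{completion}.

Fix $k\notin D$ and put $r_k=p_k^{1/b_k}$. On a curve $j\ne k$, the event $A_k$ is the piece $v<r_k$.

\emph{Lower bound on $p_k$.} Suppose that $p_k\le\tau^{u_k+\eta}$ along a sequence of levels tending to $1$, with $\eta>0$. Since $u_k>u_k^-$, we have $t_k\le W_k(p_k)=o(\eps)$. For $i\ne k$, we split $\E[Z_i\one_{A_k}]$ into three parts.
\begin{itemize}
\item The curves $j\ne k$ give $A_k$ a mass of at most $d\,r_k\le d\,\tau^{u^++\eta}$. By Lemma \ref{ew}(2) with $q=\tau^{u^++\eta/2}$, their contribution is $o(\eps)$.
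\item On the curve $k$, we have $Z_i=0$ if $i\in D$. If $i\notin D$, this curve gives $V_i$ a density of at most $b_i^{-1}p_i^{1/b_i-1}=o(1)$ on $(0,p_i)$. Its contribution is then $o(t_i)=o(\eps)$.
\item The remainder contributes $o(\eps)$.
\end{itemize}
So the left side of \eqref{asy} is $o(\eps)$. The right side has order $\eps$, because the entries of $\Sigma$ are positive. This contradiction shows that $p_k\ge\tau^{u_k+o(1)}$ for every $k\notin D$.

\emph{Upper bound on $p_k$.} Suppose that $p_k\ge\tau^{u_k-\eta}$ along a sequence. We may decrease $\eta>0$ so that $\eta<u^+-u_i$ for all $i\notin D$. Put $\rho=\tau^{u^+-\eta}$, so that $\rho\le r_k$. Eventually
\[
p_j<\rho<v_0\quad(j\in D),\qquad 2\rho<p_i\quad(i\notin D).
\]
For $j\in D$, the curve $j$ carries all the mass of $\{V_j<v_0\}$. So $A_j$ is almost surely the piece $v<p_j$ of that curve. The events $A_j$, $j\in D$, are therefore disjoint and contained in $A_k$. For the $L^1$-expectile, this contradicts Lemma \ref{nested}, since $p_j<p_k$.

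Now let $\Sigma$ have positive entries, and suppose that $\gamma'=\max_{i\notin D}\gamma_i\ge0$. Then $\gamma>0$ and $u^+=1$. For $j\in D$, \eqref{diag} gives
\[
\tau\ell_j\le t_j+\sum_{i\notin D}\E[Z_i\one_{A_j}].
\]
On the other hand, \eqref{O1} gives
\[
\sum_{j\in D}\pi_{kj}t_j+\sum_{i\notin D}\pi_{ki}\E[Z_i\one_{A_k}]\le\tau\sum_{i=1}^d\pi_{ki}\ell_i .
\]
When we combine these inequalities, the terms $t_j$ cancel:
\begin{equation}\label{cancel}
\sum_{i\notin D}\pi_{ki}\E[Z_i\one_{A_k}]\le\sum_{i\notin D}\Big(\tau\ell_i+\sum_{j\in D}\E[Z_i\one_{A_j}]\Big).
\end{equation}

For $i\notin D$, we have $p_i>\tau$, hence $x_i\le U_i(\tau)$ and $\ell_i\le\tau^{-\gamma'+o(1)}$. Also $x_i$ is bounded below, and $p_j=\tau^{1+o(1)}$ for $j\in D$. Thus
\[
\E[Z_i\one_{A_j}]\le\int_0^{p_j}(U_i(v)-x_i)_+\,dv\le\tau^{1-\gamma'+o(1)} .
\]
The right side of \eqref{cancel} is therefore at most $\tau^{1-\gamma'+o(1)}$.

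For the left side, choose $i\notin D$ with $\gamma_i=\gamma'$. The piece $v<\rho$ of the curve $i$ lies in $A_k$, whether or not $i=k$. Moreover $x_i\le U_i(2\rho)$. Hence
\[
\E[Z_i\one_{A_k}]\ge\int_0^\rho\big(U_i(2v)-U_i(2\rho)\big)\,dv=\tfrac12W_i(2\rho)=\tau^{(1-\eta)(1-\gamma')+o(1)} .
\]
This contradicts \eqref{cancel}.
\end{proof}

For example, let $X_1$ be Pareto with index $\gamma\in(0,1)$, let $X_2$ be standard exponential, and let $\pi_{12}>0$. For each $u\in(1-\gamma,1)$, some copula gives $\e_\alpha^2(\X)\sim-u\log(1-\alpha)$. No copula gives a constant outside $[1-\gamma,1]$.

\begin{remark}[Matrices with zero entries]\label{zeros}
The condition in Theorem \ref{main}(3) cannot be dropped. Take $d=3$, $\pi_{12}=\pi_{23}=1/2$ and $\pi_{13}=0$. Let $U_k(p)=p^{-\gamma_k}$ with $1>\gamma_1>\gamma_2>\gamma_3>0$, and let $X_1$ be independent of the comonotonic pair $(X_2,X_3)$. By \eqref{uni}, $\eps\asymp\tau^{1-\gamma_1}$, so $w(\eps)\asymp\tau$.

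Equation \eqref{asy} with $k=2$ gives $\eps\lesssim p_2t_1+p_2^{1-\gamma_2}$. Since $p_2t_1=o(\eps)$, we get $p_2/\tau\to\infty$ and $x_2=o(\tau^{-\gamma_2})$. Suppose that $p_3\ge\eta\tau$ along a sequence, with $\eta>0$. Then \eqref{O1} with $k=3$ gives
\[
\frac12\int_0^{\eta\tau}(v^{-\gamma_2}-x_2)\,dv\le\tau(x_2+x_3)=o(\tau^{1-\gamma_2}),
\]
which is false. Hence $p_3=o(w(\eps))$.
\end{remark}

\subsection{Variation with the level}

A non-degenerate risk has a univariate expectile that increases with $\alpha$. Proposition 3.6 of \cite{MRS17} gives a linear system for the derivatives of $\e_\alpha(\X)$, without deciding their signs. We show that a component can cross the whole range of Proposition \ref{range} downwards, infinitely often.

\begin{proposition}[Failure of monotonicity]\label{nonmono}
Let $d=3$, $U_1(p)=U_2(p)=p^{-\gamma}$ and $U_3(p)=p^{-\gamma'}$, where $0<\gamma'<\gamma<1$. There are a copula and levels $\alpha_n<\alpha_n'$ tending to $1$, with $1-\alpha_n'\asymp1-\alpha_n$, such that the $L^1$-expectile satisfies
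\[
\e^3_{\alpha_n}(\X)\asymp(1-\alpha_n)^{-\gamma'},\qquad
\e^3_{\alpha_n'}(\X)\asymp(1-\alpha_n)^{-\gamma'(1-\gamma)/(1-\gamma')} .
\]
In particular, $\e^3_{\alpha_n'}(\X)/\e^3_{\alpha_n}(\X)\to0$.
\end{proposition}

\begin{proof}
Let $\lambda=\tau\sum_i\ell_i$. Here $\lambda\asymp\eps\asymp\tau^{1-\gamma}$. By Theorem \ref{main}, there is $C>1$, independent of the copula, such that for $\alpha$ close to $1$
\[
p_1,p_2\le C\tau,\qquad p_3\ge\tau/C,\qquad\lambda\ge\tau^{1-\gamma}/C .
\]
Choose $\kappa>C$ with $\kappa^{\gamma-1}/(1-\gamma)\le1/(10C)$. Then $\int_0^{\tau/\kappa}v^{-\gamma}dv\le\lambda/10$. Put
\[
B=\bigcup_{n\ge1}(\kappa^{-4n-1},\kappa^{-4n+1}).
\]
We use \eqref{completion} with two curves, indexed by $j=1,2$ and parametrized by $v\in(0,1/4)$:
\[
V_j=v,\qquad V_{3-j}=1-v,\qquad V_3=\begin{cases}2v&\text{if }v\in B,\\1-2v&\text{if }v\notin B.\end{cases}
\]
The total mass is $1/2$ and the marginal densities are at most $1$.

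For $j=1,2$ and $\alpha$ close to $1$, the event $A_j$ is the piece $v<p_j$ of the curve $j$. On it $Z_{3-j}=0$, and $\E[Z_3\one_{A_j}]\le\int_0^{C\tau}v^{-\gamma'}dv=o(\lambda)$. So \eqref{asy} gives
\begin{equation}\label{three}
t_1\sim t_2\sim\lambda,\qquad t_3+\E[(Z_1+Z_2)\one_{A_3}]\sim\lambda .
\end{equation}
The piece $v\le\tau/\kappa$ of the curve $j$ contributes at most $\lambda/10$ to $t_j$. The rest of $t_j$ comes from $v\in I=(\tau/\kappa,\kappa\tau)$.

Let $\alpha_n$ correspond to $\tau=\kappa^{-4n}$, so that $I\subset B$. If $p_3\ge2\kappa\tau$, then
\[
\E[(Z_1+Z_2)\one_{A_3}]\ge t_1+t_2-\lambda/5,
\]
which contradicts \eqref{three} for large $n$. Hence $p_3\asymp\tau$ at these levels.

Let $\alpha_n'$ correspond to $\tau=\kappa^{-4n-2}$, so that $I\cap B=\emptyset$. Then $\E[(Z_1+Z_2)\one_{A_3}]\le\lambda/5$, and \eqref{three} gives $t_3\asymp\lambda$. Since $t_3\asymp p_3^{1-\gamma'}$, we get $p_3\asymp\tau^{(1-\gamma)/(1-\gamma')}$ at these levels. In both cases $x_3=p_3^{-\gamma'}$, and the result follows.
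\end{proof}

\section{Asymptotic behavior in the Gumbel and Weibull domains}

We now pass from orders of magnitude to limits. Zero entries are again allowed in $\Sigma$. In addition to (H), we assume the following.
\begin{itemize}
\item[(H1)] We have $\gamma=\gamma_1\le0$, and $W_k(p)/W_1(p)\to c_k\in[0,\infty)$ as $p\to0$, for every $k$. We put $J=\{k:c_k>0\}$.
\item[(H2)] For $i,k\in J$ and $s,t>0$, the tail dependence function
\[
\Lambda_{ik}(s,t)=\lim_{p\to0}p^{-1}\Pb\big(X_i>U_i(ps),\,X_k>U_k(pt)\big)
\]
exists.
\end{itemize}
Note that $\Lambda_{kk}(s,t)=\min(s,t)$. We set $\Lambda_{ik}(0,t)=0$. By \eqref{Wa}, we have $\gamma_k=\gamma$ for $k\in J$, and $a_k/a_1\to c_k$ for every $k$. So (H1) compares the scales of the tails, and does not require equivalent survival functions. It covers, for instance, exponential margins with different rates and Gaussian margins with different variances.

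Define
\[
\beta_k=\begin{cases}c_k&\text{if }x_F^1=\infty,\\[2pt](x_F^k-m_k)/(x_F^1-m_1)&\text{if }x_F^1<\infty.\end{cases}
\]
The proof below shows that all the endpoints are finite in the second case. Let $\bar p=\Pb(X_1>e_\alpha(X_1))$, which depends only on $\alpha$ and the first margin.

\begin{theorem}[Limits for light and bounded tails]\label{light}
Under (H), (H1) and (H2), the system
\begin{equation}\label{system}
(1-\gamma)\sum_{i\in J}\pi_{ki}\,c_i\int_0^{z_i}\Lambda_{ik}(s,z_k)\,s^{-\gamma-1}\,ds=\sum_{i=1}^d\pi_{ki}\beta_i,\qquad k\in J,
\end{equation}
has exactly one solution $z\in(0,\infty)^J$. For $k\in J$, as $\alpha\to1$,
\[
\Pb\big(X_k>\e_\alpha^k(\X)\big)\sim z_k\bar p,\qquad
\e_\alpha^k(\X)=U_k(\bar p)+a_k(\bar p)\big(h_\gamma(z_k)+o(1)\big).
\]
\end{theorem}

\begin{proof}
As in the heavy-tailed analysis of \cite{MRS18}, we pass to the limit in the optimality system. Theorem \ref{main} provides the compactness, and a monotonicity inequality gives the uniqueness.

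\emph{Step 1: the scales.} Let $y=U_1(\bar p)-m_1$ and $a=a_1(\bar p)$. By \eqref{mda},
\[
\frac{U_k(2^{-n-1})-U_k(2^{-n})}{U_1(2^{-n-1})-U_1(2^{-n})}\to c_k .
\]
If $x_F^1<\infty$, summing the increments shows that $x_F^k<\infty$. If $x_F^1=\infty$, the Stolz--Ces\`aro theorem gives $U_k(2^{-n})/U_1(2^{-n})\to c_k$. Since $U_1-m_1$ is slowly varying and $U_k$ is monotone, we obtain in both cases
\begin{equation}\label{beta}
\frac{U_k(s\bar p)-m_k}{y}\to\beta_k\qquad\text{for every }s>0\text{ and every }k.
\end{equation}
The inequalities \eqref{sand} also hold with $(e_1,\bar p,T_1(e_1))$ in place of $(x_1,p_1,t_1)$. So the equation $T_1(e_1)=\tau L_1(e_1)$ gives
\begin{equation}\label{scale}
\tau y\sim W_1(\bar p)\sim\frac{\bar p\,a}{1-\gamma}.
\end{equation}
Applying \eqref{uni} with $t=U_k(\bar p)$, we get $\eps\asymp W_1(\bar p)$. Hence $\ell\asymp y$ and $w(\eps)\asymp\bar p$, and $w_k(\eps)\asymp\bar p$ for $k\in J$.

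\emph{Step 2: compactness.} Let $k\in J$. Theorem \ref{main}(2) gives $p_k\lesssim\bar p$. Since $\beta_k>0$, \eqref{beta} then gives $\ell_k\ge x_k-m_k\gtrsim y\asymp\ell$. So Theorem \ref{main}(3) applies with a fixed $\delta$, and $p_k\asymp\bar p$. As $\ell_k=x_k-m_k+t_k$, it follows from \eqref{beta} that $\ell_k/y\to\beta_k$.

This last limit also holds for $k\notin J$. If $x_F^1<\infty$, it follows from Corollary \ref{endpoints}. If $x_F^1=\infty$, suppose that $\ell_k\ge\delta\ell$ along a sequence, with $\delta>0$. Theorem \ref{main}(3) gives $p_k\gtrsim\bar p$, and \eqref{beta} gives $\ell_k=o(y)$. This is a contradiction, so $\ell_k/y\to0=\beta_k$.

For $k\in J$, $i\notin J$ and any fixed $K>0$, Lemma \ref{ew}(2) gives
\[
\E[Z_i\one_{A_k}]\le\frac{p_k}{K\bar p}\,t_i+W_i(K\bar p)\le\frac{C\eps}{K}+o(\eps),
\]
with $C$ independent of $K$. These terms are therefore $o(\eps)$. By \eqref{asy} and \eqref{scale},
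\begin{equation}\label{prelimit}
\frac{1-\gamma}{\bar p\,a}\sum_{i\in J}\pi_{ki}\E[Z_i\one_{A_k}]\to\sum_{i=1}^d\pi_{ki}\beta_i,\qquad k\in J.
\end{equation}

\emph{Step 3: the limit points.} Let $(\xi_i)_{i\in J}$ be any thresholds such that $\Pb(X_i>\xi_i)/\bar p\to z_i\in(0,\infty)$ along a sequence of levels. We claim that, for $i,k\in J$,
\begin{equation}\label{cross}
\frac{\E[(X_i-\xi_i)_+\one_{\{X_k>\xi_k\}}]}{\bar p\,a}\to c_i\int_0^{z_i}\Lambda_{ik}(s,z_k)\,s^{-\gamma-1}\,ds .
\end{equation}
The left side equals
\[
\frac{a_i(\bar p)}{a}\int_0^\infty\frac{\Pb(X_i>\xi_i+a_i(\bar p)t,\ X_k>\xi_k)}{\bar p}\,dt .
\]
By \eqref{mda}, the function $g_\alpha(t)=\Pb(X_i>\xi_i+a_i(\bar p)t)/\bar p$ converges to the solution $s(t)$ of $h_\gamma(s)=h_\gamma(z_i)+t$. We take $s(t)=0$ when there is no solution. The expressions in (H2) are $1$-Lipschitz in each variable, so the integrand converges to $\Lambda_{ik}(s(t),z_k)$. It is bounded by $g_\alpha(t)$. By \eqref{Wa} and the regular variation of $W_i$,
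\[
\int_0^\infty g_\alpha(t)\,dt=\frac{T_i(\xi_i)}{\bar p\,a_i(\bar p)}\to\frac{z_i^{1-\gamma}}{1-\gamma}=\int_0^\infty s(t)\,dt .
\]
The generalized dominated convergence theorem therefore applies. The substitution $t=h_\gamma(s)-h_\gamma(z_i)$ gives \eqref{cross}.

By Step 2, the family $(p_k/\bar p)_{k\in J}$ eventually stays in a compact subset of $(0,\infty)^J$. By \eqref{prelimit} and \eqref{cross}, each of its limit points solves \eqref{system}. In particular, a solution exists.

\emph{Step 4: uniqueness.} Let $\Sigma_J$ be the principal submatrix indexed by $J$. For $v\in\R^J$, put $F_k(v)=(\Sigma_Jv_+)_k\one_{\{v_k>0\}}$. We first show that
\begin{equation}\label{mono}
\sum_{k\in J}\big(F_k(v)-F_k(v')\big)(v_k-v_k')\ge\sum_{k\in J}(-v_kv_k')_+ .
\end{equation}
We have
\[
\one_{\{v_k>0\}}(v_k-v_k')=(v_k)_+-(v_k')_++\rho_k,\qquad\rho_k=(v_k')_+-v_k'\one_{\{v_k>0\}}\ge0 .
\]
Define $\rho_k'$ by exchanging $v$ and $v'$. The left side of \eqref{mono} equals
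\[
(v_+-v'_+)^T\Sigma_J(v_+-v'_+)+\sum_{k\in J}\big((\Sigma_Jv_+)_k\rho_k+(\Sigma_Jv'_+)_k\rho_k'\big).
\]
The quadratic form is non-negative. The $k$th term of the sum is at least $(v_k)_+\rho_k+(v_k')_+\rho_k'$, which equals $(-v_kv_k')_+$. This proves \eqref{mono}.

Let $z$ and $z'$ solve \eqref{system}. Put $\xi_k=U_k(z_k\bar p)$ and $\xi_k'=U_k(z_k'\bar p)$. Take expectations in \eqref{mono} with $v_k=X_k-\xi_k$ and $v_k'=X_k-\xi_k'$. By \eqref{cross}, we have $\E[F_k(v)-F_k(v')]=o(\bar pa)$. The difference $v_k-v_k'=\xi_k'-\xi_k$ is deterministic and is $O(a)$. So the expected left side is $o(\bar pa^2)$.

Suppose that $z_k<z_k'$ for some $k$, and choose $z_k<s<s'<z_k'$. The event $\{U_k(s'\bar p)<X_k\le U_k(s\bar p)\}$ has probability $(s'-s)\bar p$. On this event, by \eqref{mda}, $X_k$ lies between $\xi_k'$ and $\xi_k$, at a distance of order $a$ from both. The expected right side of \eqref{mono} is thus at least a positive multiple of $\bar pa^2$, a contradiction. By symmetry, $z=z'$.

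It follows that $p_k/\bar p\to z_k$ for $k\in J$. The expansion of $\e_\alpha^k(\X)$ comes from \eqref{sand} and \eqref{mda}.
\end{proof}

If $\Lambda_{ik}=0$ for all distinct $i,k\in J$, the solution is explicit:
\[
z_k=\Big(\frac1{c_k}\sum_{i=1}^d\pi_{ki}\beta_i\Big)^{1/(1-\gamma)} .
\]
This applies to the exponential models that \cite{MRS17} treats numerically, with an independent or FGM copula. If $X_k$ has rate $\theta_k$, then $c_k=\beta_k=\theta_1/\theta_k$, and \eqref{scale} gives $\bar p\sim\tau\log(1/\tau)$. Therefore
\[
\e_\alpha^k(\X)=\frac1{\theta_k}\Big(\log\frac1{1-\alpha}-\log\log\frac1{1-\alpha}-\log\sum_{i=1}^d\pi_{ki}\frac{\theta_k}{\theta_i}\Big)+o(1).
\]
For asymptotically independent uniform margins on $[0,1]$, we have $\gamma=-1$ and $\bar p\sim\sqrt\tau$, so that
\[
1-\e_\alpha^k(\X)\sim\Big((1-\alpha)\sum_{i=1}^d\pi_{ki}\Big)^{1/2}.
\]

\section*{Conclusion}

The speed at which a matrix expectile approaches the marginal endpoints is controlled by the univariate expectiles and the excess wealth transforms of the margins. For the $L^1$-expectile with continuous margins, independence gives the slowest convergence and comonotonicity the fastest, up to constants. Under (H), each component can have any exponent between these two. Its exceedance probability has the same order for all copulas exactly when its excess wealth is comparable to the largest one in the portfolio.

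Two questions remain open for other matrices. With positive entries, we have not determined the fastest rate of the non-dominant components when all their indices are negative. With zero entries, Remark \ref{zeros} shows that new rates appear, and we do not know their full range.

\begin{thebibliography}{99}

\bibitem{BDM} N. Beck, E. Di Bernardino and M. Mailhot. Semi-parametric estimation of multivariate extreme expectiles. \emph{Journal of Multivariate Analysis}, 184:104758, 2021.

\bibitem{BDB} F. Bellini and E. Di Bernardino. Risk management with expectiles. \emph{The European Journal of Finance}, 23(6):487--506, 2017.

\bibitem{BKMR} F. Bellini, B. Klar, A. M\"uller and E. Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem{DPS} A. Daouia, S. A. Padoan and G. Stupfler. Extreme expectile estimation for short-tailed data, with an application to market risk assessment. arXiv:2210.02056, 2022.

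\bibitem{dHF} L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{DLP} E. Di Bernardino, T. Lalo\"e and C. Pakzad. Estimation of extreme $L^1$-multivariate expectiles with functional covariates. arXiv:2303.16848, 2023.

\bibitem{MNH} T. Mao, K. W. Ng and T. Hu. Asymptotic expansions of generalized quantiles and expectiles for extreme risks. \emph{Probability in the Engineering and Informational Sciences}, 29(3):309--327, 2015.

\bibitem{MRS17} V. Maume-Deschamps, D. Rulli\`ere and K. Said. Multivariate extensions of expectiles risk measures. \emph{Dependence Modeling}, 5:20--44, 2017. Numbering refers to arXiv:1609.07637.

\bibitem{MRS18} V. Maume-Deschamps, D. Rulli\`ere and K. Said. Extremes for multivariate expectiles. \emph{Statistics \& Risk Modeling}, 35(3--4):111--140, 2018. arXiv:1704.07152.

\bibitem{NP} W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55(4):819--847, 1987.

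\bibitem{SS} M. Shaked and J. G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{SKV} S. Singha, M. Kratz and S. Vadlamani. Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347, 2026.

\end{thebibliography}

\end{document}
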